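# Deterministic Sparse Fourier Transform without the Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Nakos showed that $O(k^2\log n)$ fixed samples of $x\in\mathbb C^n$ determine its Discrete Fourier Transform (DFT) up to $\ell_\infty$ error $\|\hat x_{-k}\|_1/k$. One of their proofs works for every unitary matrix with entries $O(1/\sqrt n)$. We ask whether the DFT is easier than other such matrices, and show that it is, at every length $n$.

1. For constants $\alpha,\delta>0$ and $k\ge n^\alpha$, we give a strongly explicit set of $O(k^2)$ samples and a deterministic $\ell_\infty/\ell_1$ algorithm running in time $O(k^{2+\delta})$. The number of samples is optimal, and the time is almost linear in it.
2. For every $k\geq2$, we find $O(k^2(\log n/\log k)^2)$ samples that allow recovery in time $O(n\log^2 n)$.
3. We exhibit unitary matrices with entries $O(1/\sqrt n)$ for which every scheme needs $\Omega(k^2\log n)$ samples, for $33\le k\le n^{1/25}$.

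## 1 Introduction

A deterministic sparse Fourier transform reads a signal $x\in\mathbb C^n$ on a fixed set $S$ and approximates its spectrum $\hat x$. The same set must serve all signals. The error is compared with the tail $\hat x_{-k}$, obtained by deleting the $k$ largest coordinates of $\hat x$. We study the guarantee that requires every frequency above the noise level to be found.

**Definition 1.1 ($\ell_\infty/\ell_1$ guarantee).** Fix an arbitrarily large constant $c\ge1$. A scheme has the $\ell_\infty/\ell_1$ guarantee with parameter $k$ if, for every $x$, its output $\hat x'$ satisfies
$$\|\hat x-\hat x'\|_\infty\le\max\Big\{\frac1k\|\hat x_{-k}\|_1,\ n^{-c}\|\hat x\|_1\Big\}.\tag{1}$$

The second term replaces the usual assumption of a polynomial signal-to-noise ratio. If $\|\hat x\|_\infty\le n^{c-1}\|\hat x_{-k}\|_1/k$, as assumed in [LN20], the first term is the maximum.

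For $n$ a power of two, Li and Nakos [LN20] achieved this guarantee with $O(k^2\log n)$ samples, and with $O(k^2\log^2n)$ samples in sublinear time. Their sample sets come from derandomizing a union bound, which is the source of one logarithm. The argument in their Section 7 uses only that the DFT matrix is *flat*, meaning unitary with entries $O(1/\sqrt n)$. They also give algebraic constructions, but these need $n$ to be prime, and one depends on the factorization of $n-1$. This suggests the following question.

**Question 1.2.** Does the DFT need fewer samples than a worst-case flat matrix? If so, does the saving depend on the arithmetic of $n$, and can a fast algorithm obtain it?

**Previous work with Fourier measurements.** Merhi et al. [MZIC18] obtain the weaker $\ell_2/\ell_1$ guarantee with $O(k^2\log^{5.5}n/\log k)$ samples. A character sum bound of Katz [Kat89] gives incoherent sets of DFT rows for the special lengths $n=q^d-1$; see [And08, BDF+11, XX15]. No sublinear-time decoder for these rows is known to us. The explicit sets of [AIK+90, BDF+11] exist for every large prime length, but lose logarithmic factors or powers of $k$. Cheraghchi and Indyk [CI17] implement linear hash functions by sampling subgroups in the Walsh–Hadamard setting. A cyclic group has too few subgroups to do this directly. Randomized algorithms need only about $k\log n$ samples; see [CL26] for a recent account.

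**Previous work with arbitrary measurements.** Here $\Omega(k^2)$ measurements are necessary [Gan08]. The Reed–Solomon matrices of [KS64, DeV07] show that $O(k^2(\log n/\log k)^2)$ suffice in superlinear time [NNW14]. In sublinear time, [LN18] uses $O(k^2\log n\log^*k)$ non-explicit measurements and $k^6\operatorname{poly}(\log n)$ time, with the smaller tail $\hat x_{-k^2}$. For nonnegative vectors, that paper also gives an explicit matrix with $O(k^2(\log n/\log k)^3)$ rows and decoding time $O(k^3(\log n/\log k)^3)$.

**Our contribution.** We show that the logarithm is necessary for flat matrices in general, and that for the DFT it disappears at polynomial sparsity, for every $n$. In this regime we determine the sample complexity up to a constant factor and attain it with an explicit, almost linear-time algorithm. To our knowledge, the combination of $O(k^2)$ measurements and $O(k^{2+\delta})$ time is new even for arbitrary measurement matrices.

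## 2 Technical Results

### 2.1 Preliminaries

Write $[n]=\{0,\dots,n-1\}$ and $e(\beta)=e^{2\pi\sqrt{-1}\beta}$. Let $|\beta|_\circ$ be the distance from $\beta$ to the nearest integer. Since (1) is invariant under scaling and permuting $\hat x$, we may normalize the DFT by
$$x_j=\sum_{f\in[n]}\hat x_f\,e(fj/n),\qquad j\in\mathbb Z.$$
We charge unit cost for complex arithmetic, comparisons, evaluations of $e(\cdot)$, and operations on $O(\log n)$-bit integers. Throughout, $n$ is sufficiently large in terms of the fixed constants, and $k\le\sqrt n$. For larger $k$, reading the whole signal is optimal up to a constant.

**Definition 2.1 (Incoherent weights).** A probability distribution $\pi$ on $\mathbb Z_n$ is *$\epsilon$-incoherent* if $|\sum_j\pi_je(fj/n)|\le\epsilon$ for every $f\not\equiv0\pmod n$.

Equivalently, the matrix $(\sqrt{\pi_j}\,e(fj/n))_{j,f}$ has unit columns whose pairwise inner products have modulus at most $\epsilon$. Its rows are rescaled DFT rows. The incoherent matrices of [LN20] use equal weights, but unequal weights are just as good for recovery.

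### 2.2 Our results

| | Samples | Time | Length | Sparsity |
|---|---|---|---|---|
| [LN20] | $k^2\log n$ | $nk\log^2n$ | power of 2 | any |
| [LN20] | $k^2\log^2n$ | $k^2\log^3n$ | power of 2 | any |
| Theorem 2.2 | $k^2(\log n/\log k)^2$ | $n\log^2n$ | any | $k\ge2$ |
| Theorem 2.3 | $k^2$ | $k^{2+\delta}$ | any | $k\ge n^\alpha$ |

*Table 1: Deterministic $\ell_\infty/\ell_1$ schemes, with $O$-notation suppressed. Ours need no estimate of the tail norm.*

#### 2.2.1 Sparse Fourier transform algorithms

**Theorem 2.2 (Super-linear time, Section 5).** For every $n$ and $2\le k\le\sqrt n$, one can find in $\operatorname{poly}(n)$ time a set $S\subseteq[n]$ of size $O(k^2(\log n/\log k)^2)$ with the following property. From $x_S$, a deterministic algorithm computes a $3k$-sparse vector satisfying (1) in time $O(n\log^2n)$.

This improves on $k^2\log n$ when $\log k=\omega(\sqrt{\log n})$. In that range it matches the bound of [NNW14] for arbitrary matrices. Our main result is the next theorem.

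**Theorem 2.3 (Optimal samples in almost linear time, Section 6).** Fix $\alpha,\delta\in(0,1)$. For every $n$ and $n^\alpha\le k\le\sqrt n$, one can list in time $O(k^2)$ a set $S\subseteq[n]$ of size $O(k^2)$ with the following property. From $x_S$, a deterministic algorithm computes a $3k$-sparse vector satisfying (1) in time $O(k^{2+\delta})$. The hidden constants depend only on $\alpha,\delta,c$.

#### 2.2.2 Incoherent matrices

**Theorem 2.4 (Strongly explicit weights, Section 6.3).** Fix $\alpha>0$. For every $n$ and $n^\alpha\le k\le\sqrt n$, one can list in time $O(k^2)$ a $(1/k)$-incoherent distribution on $\mathbb Z_n$ supported on $O(k^2)$ points.

For comparison, the Weyl sum construction of [LN20] uses $k^{4+\epsilon}$ equally weighted rows for prime $n$ and $k\ge n^{1/8}$. The proof of Theorem 2.4 uses no estimates for character sums.

#### 2.2.3 Lower bounds

Every Fourier scheme satisfying (1) reads at least $k^2/4$ samples (Proposition 7.1), so Theorem 2.3 is sample-optimal. No argument based on flatness alone can prove it.

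**Theorem 2.5 (Flat matrices need the logarithm, Section 7).** For every large $n$ there is an $n\times n$ unitary matrix $U$, with entries of modulus at most $2/\sqrt n$, such that the following holds for $33\le k\le n^{1/25}$. Any deterministic scheme that recovers every $\hat x$ as in (1) from coordinates of $U\hat x$ reads $\Omega(k^2\log n)$ coordinates.

## 3 Overview

**Sparse Fourier transform algorithms.** Filter-based algorithms imitate exact buckets using a window with logarithmically long tails. We cannot afford such a window, so we do not try to suppress leakage between nearby buckets. Instead we use nonnegative Fejér kernels, whose translates sum to one. Leakage then spreads each frequency like a probability distribution, and cannot increase the $\ell_1$ norm.

For Theorem 2.2, one Fejér kernel moves incoherent weights from any length $N\ge n$ to length $n$ at constant cost. We apply this to Katz's construction.

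For Theorem 2.3, we apply a short window to each of $D=O(1)$ digits of the time index. This turns $x$ into a signal on $\mathbb F_q^D$, each value of which costs at most $4^D$ samples of $x$. Its frequencies are polynomials over $\mathbb F_q$, and sampling on subspaces hashes them by evaluation. Two polynomials rarely agree, so no union bound is needed.

To decode quickly, we evaluate at $s$ points, with $q^s=\Theta(k)$. Fixing $s-1$ of the points and their values leaves a Reed–Solomon list recovery problem of size only $\operatorname{poly}(q)$. There are fewer than $q^{2s}$ such problems, so the total time is $k^{2+O(1/s)}$.

Several ingredients have precedents. Windows are used to change the domain of a Fourier transform in [LS16, MZIC18], and subgroup hashing is used in [CI17]. List recovery and two-layer hashing appear in [INR10, GLPS17, LN18]. Our outer loop is iterative hard thresholding [BD09].

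**Lower bound.** We plant random sign columns in the DFT matrix by a reflection that barely changes the other entries. The convex hull of these columns is large on every small set of rows, which produces a bad kernel vector. The convex hull estimate follows the random polytope arguments of [Glu89, LPRT05].

## 4 Technical Toolkit

### 4.1 Filter functions

For an integer $L\ge1$, define the normalized Fejér kernel
$$\Phi_L(\beta)=\Big(\frac{\sin\pi L\beta}{L\sin\pi\beta}\Big)^2=\frac1L\sum_{|j|<L}\Big(1-\frac{|j|}L\Big)e(j\beta).$$
It satisfies $0\le\Phi_L(\beta)\le\min\{1,(2L|\beta|_\circ)^{-2}\}$. By orthogonality of characters,
$$\sum_{t\in[N]}\Phi_L(\beta-t/N)=\frac NL\sum_{|j|<L,\ N\mid j}\Big(1-\frac{|j|}L\Big)e(j\beta).\tag{2}$$
For $N=L$ this sum equals $1$.

Given an integer $q\ge2$, set $L_i=\lfloor q/2^i\rfloor$ and
$$\Psi(\beta)=\prod_{i=0}^{\lfloor\log_2q\rfloor}\Phi_{L_i}(\beta)=\sum_{|j|<2q}w_je(j\beta).$$
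The coefficients $w_j$ are nonnegative, and the degree is less than $\sum_iL_i<2q$.

**Lemma 4.1.** For every $\beta$ and every integer $J\ge1$:

1. $\Psi\ge0$ and $\sum_{t\in[q]}\Psi(\beta-t/q)\le1$.
2. If $|\beta|_\circ\le1/(2q)$, then $\Psi(\beta)\ge1/4$.
3. The sum of $\Psi(\beta-t/q)$ over those $t\in[q]$ with $|\beta-t/q|_\circ\ge2^J/q$ is at most $2^{-J(J-1)}$.

*Proof.* Part 1 follows from $\Psi\le\Phi_q$ and (2).

For part 2, we have $\Phi_{L_i}(\beta)\ge(\sin\gamma_i/\gamma_i)^2$ with $\gamma_i=\pi/2^{i+1}$. Using $\sin\gamma/\gamma\ge1-\gamma^2/6$ for $i\ge1$ gives
$$\Psi(\beta)\ge\frac4{\pi^2}\Big(1-\sum_{i\ge1}\frac{\gamma_i^2}3\Big)=\frac4{\pi^2}\Big(1-\frac{\pi^2}{36}\Big)>\frac14.$$

For part 3, we may assume $2^J\le q$, since otherwise the sum is empty. As $L_i\ge q/2^{i+1}$, the $i$-th factor is at most $4^{i-J}$ at the points in question. The factors $i=1,\dots,J$ therefore contribute at most $2^{-J(J-1)}$. The factor $i=0$ sums to at most $1$. ∎

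### 4.2 Hash functions

Let $D,s\ge2$ be constants and let $q>32D$ be prime. Identify $t\in\mathbb F_q^D$ with the polynomial $t(X)=\sum_{i\in[D]}t_iX^i$. For $a\in\mathbb F_q^j$, put
$$h_a(t)=(t(a_1),\dots,t(a_j)).$$
Distinct polynomials agree at fewer than $D$ points. Hence, for $t\ne t'$,
$$\Pr_{a\in\mathbb F_q^j}\big[h_a(t)=h_a(t')\big]\le(D/q)^j.\tag{3}$$
The *buckets* of a complex vector $Y$ indexed by $\mathbb F_q^D$ are
$$A_Y(a,b)=\sum_{t:\,h_a(t)=b}Y_t,\qquad a,b\in\mathbb F_q^s.$$

We need the following case of Sudan's list recovery algorithm [Sud97].

**Lemma 4.2.** Suppose fewer than $q^2/(16D)$ points of $\mathbb F_q^2$ are marked. Then at most $q$ polynomials $t\in\mathbb F_q^D$ pass through $q/2$ or more marked points. They can be found deterministically in time $O(q^{C_0})$, where $C_0\ge1$ is an absolute constant.

*Proof.* There are at least $q^2/(16D)$ monomials $X^iZ^j$ with $0\le i<q/4$ and $0\le j\le q/(4D)$. Gaussian elimination gives a nonzero combination $Q(X,Z)$ of them that vanishes at all marked points.

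For a polynomial $t$ as in the statement, $Q(X,t(X))$ has degree less than $q/2$ and at least $q/2$ roots, so it is zero. Thus $Z-t(X)$ divides $Q$, which leaves at most $q/(4D)$ possibilities. The algorithm of [RR00] finds all such factors in time polynomial in $q$, when univariate roots are found by exhaustive search. ∎

**Lemma 4.3 (Decoding the buckets).** Let $K=(q/D)^s/128$. From the buckets of any $Y$, one can compute in time $O(q^{2s+C_0})$ a vector $Y'$ with at most $2q^s$ nonzero entries such that
$$\|Y-Y'\|_\infty\le\|Y\|_1/K.$$

*Proof.* For each $a',b'\in\mathbb F_q^{s-1}$, form the $q\times q$ table
$$(u,v)\longmapsto A_Y\big((a',u),(b',v)\big).$$
In each row $u$, mark the $\lfloor q/(32D)\rfloor+1$ entries of largest modulus. Fewer than $q^2/(16D)$ entries are marked in total. Let $\Lambda(a',b')$ be the list given by Lemma 4.2.

Keep a polynomial $t$ if $t\in\Lambda(a',h_{a'}(t))$ for at least half of all $a'$. The lists have at most $q^{2s-1}$ members in total, so at most $2q^s$ polynomials are kept. They can be found by sorting. For each kept $t$, set
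$$Y'_t=q^{-s}\sum_{a\in\mathbb F_q^s}A_Y(a,h_a(t)),$$
and set all other entries to zero. These steps take time $O(q^{2s+C_0})$.

By (3), each kept entry has error at most $(D/q)^s\|Y\|_1\le\|Y\|_1/K$. It remains to show that every $t$ with $|Y_t|>\|Y\|_1/K$ is kept.

Let $\sigma(a')$ be the sum of $|Y_{t'}|$ over all $t'\ne t$ with $h_{a'}(t')=h_{a'}(t)$. By (3), its mean over $a'$ is at most
$$(D/q)^{s-1}K|Y_t|=\frac q{128D}|Y_t|.$$
So $\sigma(a')\le q|Y_t|/(64D)$ for at least half of all $a'$. Fix such an $a'$ and consider the table with $b'=h_{a'}(t)$.

For a uniformly random $u$, the part of $\sigma(a')$ coming from polynomials with $t'(u)=t(u)$ has mean at most $|Y_t|/64$. For at least half of all $u$, the entry $(u,t(u))$ therefore has modulus at least $|Y_t|/2$.

The other entries of row $u$ are sums over disjoint sets of the polynomials counted in $\sigma(a')$. At most $2\sigma(a')/|Y_t|\le q/(32D)$ of them can have modulus at least $|Y_t|/2$. Thus $(u,t(u))$ is marked for at least half of all $u$, and $t\in\Lambda(a',b')$. ∎

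### 4.3 From estimation to the tail guarantee

**Lemma 4.4.** Suppose that, for every $3k$-sparse $z$, a procedure $\mathrm{Estimate}(z)$ returns a vector $r'$ with
$$\|r'-r\|_\infty\le\frac{\|r\|_1}{32k}+\frac{n^{-c-1}}{32}\|z\|_1,\qquad r=\hat x-z.\tag{4}$$
Then $O(\log n)$ calls suffice to compute a $3k$-sparse vector satisfying (1).

*Proof.* Start from $\tilde x^{(0)}=0$. Let $z^{(i)}$ retain the $3k$ largest coordinates of $\tilde x^{(i)}$, and set
$$\tilde x^{(i+1)}=z^{(i)}+\mathrm{Estimate}(z^{(i)}).$$
Write $\mu=\|\hat x_{-k}\|_1/k$ and $\eta_i=\|\tilde x^{(i)}-\hat x\|_\infty$. Let $\Delta$ be the right-hand side of (1).

Let $H$ and $T$ index the $3k$ largest coordinates of $\hat x$ and $\tilde x^{(i)}$, respectively. Coordinates of $\hat x$ outside $H$ have modulus at most $\mu/2$. Pair the elements $f\in H\setminus T$ bijectively with the elements $f'\in T\setminus H$. Each pair satisfies $|\hat x_f|\le|\hat x_{f'}|+2\eta_i$. On $T$, the entries of $\hat x-z^{(i)}$ have modulus at most $\eta_i$. Consequently,
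$$\|\hat x-z^{(i)}\|_\infty\le\frac\mu2+2\eta_i,\qquad\|\hat x-z^{(i)}\|_1\le k\mu+9k\eta_i.$$
Also $\|z^{(i)}\|_1\le\|\hat x\|_1+n\eta_i$. Substituting into (4) gives
$$\eta_{i+1}\le\frac{\mu+9\eta_i}{32}+\frac{n^{-c}\|\hat x\|_1+\eta_i}{32}\le\frac{\eta_i}2+\frac\Delta{16}.$$
Since $\eta_0\le\|\hat x\|_1$, we have $\eta_R\le\Delta/4$ for $R=\lceil c\log_2n\rceil+3$. The output $z^{(R)}$ has error at most $\mu/2+\Delta/2\le\Delta$. ∎

## 5 Linear-Time Algorithm

We first show that a favourable length can be exchanged for any shorter one.

**Lemma 5.1 (Change of length).** Let $N\ge n$ and $\epsilon\le1/4$. An $\epsilon$-incoherent distribution on $\mathbb Z_N$ supported on $m$ points yields a $2\epsilon$-incoherent distribution on $\mathbb Z_n$ supported on at most $4m$ points.

*Proof.* Let $\pi$ be the given distribution, and put $p_t=\sum_j\pi_je(tj/N)$. Set $L=n\lceil N/n\rceil$, so that $N\le L<2N$. Define weights on the integers by
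$$\nu_j=\frac NL\Big(1-\frac{|j|}L\Big)\pi_{j\bmod N},\qquad|j|<L.$$
At most $4m$ of these are nonzero. Fourier inversion on $\mathbb Z_N$ gives
$$\sum_j\nu_je(j\beta)=\sum_{t\in[N]}p_t\,\Phi_L(\beta-t/N).$$
With $\rho=N/L$, identity (2) gives $\sum_t\Phi_L(\beta-t/N)\le\rho(3-2\rho)\le9/8$. Since $p_0=1$ and $|p_t|\le\epsilon$ otherwise,
$$\Big|\sum_j\nu_je(j\beta)-\Phi_L(\beta)\Big|\le\frac98\epsilon.$$
At $\beta=0$, this shows that $\nu$ has total mass at least $23/32$. At $\beta=f/n$ with $f\not\equiv0$, we have $\Phi_L(\beta)=0$ because $n$ divides $L$. Reducing $\nu$ modulo $n$ and normalizing gives incoherence at most $\frac{36}{23}\epsilon$. ∎

**Theorem 5.2 ([Kat89]).** Let $d\ge2$ and $\mathbb F_{q^d}=\mathbb F_q(\vartheta)$. Every nontrivial multiplicative character $\chi$ of $\mathbb F_{q^d}$ satisfies
$$\Big|\sum_{a\in\mathbb F_q}\chi(\vartheta-a)\Big|\le(d-1)\sqrt q.$$

*Proof of Theorem 2.2.* Let $d_0=\lfloor\log n/\log k\rfloor+1$, and let $q$ be the least prime with $q\ge(64kd_0)^2$. Let $d\ge2$ be the least integer with $q^d>n$. Then $d\le d_0$, and $N=q^d-1$ satisfies $n\le N\le\operatorname{poly}(n)$.

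The discrete logarithms of the elements $\vartheta-a$ can be found by exhaustive search in $\operatorname{poly}(n)$ time. By Theorem 5.2, the uniform distribution on them is $1/(64k)$-incoherent on $\mathbb Z_N$. Lemma 5.1 gives a $1/(32k)$-incoherent distribution $\pi$ on $\mathbb Z_n$. Its support $S$ has size at most $4q=O(k^2d_0^2)$.

Given $z$, compute the values $\rho_j=x_j-\sum_fz_fe(fj/n)$ for $j\in S$, and then
$$r'_f=\sum_{j\in S}\pi_j\rho_j\,e(-fj/n),\qquad f\in[n].$$
Two FFTs do this in time $O(n\log n)$. Incoherence gives $\|r'-r\|_\infty\le\|r\|_1/(32k)$, so Lemma 4.4 completes the proof. ∎

## 6 Sublinear-Time Algorithm

Choose the constants
$$s=\lceil(C_0+1)/\delta\rceil,\qquad D=\lceil3s/\alpha\rceil.$$
Let $q$ be the least prime with $q\ge D(2^{13}4^Dk)^{1/s}$. By Bertrand's postulate, $q^s=\Theta(k)$. The parameter of Lemma 4.3 satisfies $K\ge64\cdot4^Dk$. Put
$$M=\lfloor\sqrt q\rfloor,\qquad J=\lceil(\log_2n)^{2/3}\rceil,\qquad\xi=D\,2^{-J(J-1)}.$$
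Since $q\ge n^{\alpha/s}$, for large $n$ we have $q>32D$ and $M\ge q^{1/3}$, and moreover
$$M^D\ge n,\qquad\frac{2^J}q\le\frac1{4M},\qquad4^D\xi\le\frac{n^{-c-1}}{64},\qquad2^{DJ}=k^{o(1)}.\tag{5}$$

### 6.1 Moving the spectrum to $\mathbb F_q^D$

For $f\in[n]$ and $i\in[D]$, let $\theta_i(f)=fM^i/n\bmod1$. Define a $q^D\times n$ matrix by
$$W_{t,f}=\prod_{i\in[D]}\Psi\big(\theta_i(f)-t_i/q\big).$$
Let $\tau(f)\in\mathbb F_q^D$ be obtained by rounding each $q\theta_i(f)$ to the nearest integer, with a fixed rule for ties.

Let $\widetilde W$ agree with $W$ at the entries where $|\theta_i(f)-t_i/q|_\circ<2^J/q$ for all $i$, and vanish elsewhere. Each column of $\widetilde W$ has at most $2^{D(J+1)}=k^{o(1)}$ nonzero entries. Each entry can be computed in time $O(\log q)$.

**Lemma 6.1.** The following hold.

1. Every column of $W$ has $\ell_1$ norm at most $1$. Every column of $W-\widetilde W$ has $\ell_1$ norm at most $\xi$.
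2. $W_{\tau(f),f}\ge4^{-D}$, and $0\le W_{\tau(f),f'}\le\xi$ for $f'\ne f$.
3. The map $\tau$ is injective. Given $t$, one can find the $f$ with $\tau(f)=t$, or report that there is none, in time $O(1)$.

*Proof.* Part 1 and the first claim of part 2 follow by applying Lemma 4.1 in each coordinate.

Let $f'\ne f$ and $\beta=(f'-f)/n$. Suppose that $|M^i\beta|_\circ<1/(2M)$ for all $i\in[D]$. Then each multiplication by $M$ multiplies the distance to the integers by exactly $M$. This gives $|M^{D-1}\beta|_\circ\ge M^{D-1}/n\ge1/M$, a contradiction. Hence some $i$ satisfies
$$|\theta_i(f')-\tau_i(f)/q|_\circ\ge\frac1{2M}-\frac1{2q}\ge\frac1{4M}\ge\frac{2^J}q.$$
So $\widetilde W_{\tau(f),f'}=0$, and part 1 gives $W_{\tau(f),f'}\le\xi$.

For part 3, we use a base-$M$ version of the sector refinement in [LN20, Section 6]. Set $\gamma_{D-1}=t_{D-1}/q$. For $i=D-2,\dots,0$, let $\gamma_i$ be the solution of $M\gamma_i\equiv\gamma_{i+1}\pmod1$ closest to $t_i/q$. If $t=\tau(f)$, we claim that
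$$|\gamma_i-\theta_i(f)|_\circ\le\frac1{2qM^{D-1-i}}.$$
This holds for $i=D-1$. If it holds for $i+1$, then one solution is within the stated distance of $\theta_i(f)$, and hence within $1/q$ of $t_i/q$. Distinct solutions are at least $1/M>2/q$ apart, so this is the solution chosen.

At $i=0$ the error is less than $1/(2n)$, so rounding $n\gamma_0$ recovers $f$. For an arbitrary $t$, run this procedure and test whether the result $f$ satisfies $\tau(f)=t$. ∎

Although $W\hat x$ has more than $n$ coordinates, its buckets can be computed exactly from few samples.

**Lemma 6.2.** There is a set $S\subseteq[n]$ of size at most $4^Dq^{2s}$, listed in time $O(q^{2s})$, such that all buckets of $W\hat x$ can be computed from $x_S$ in time $O(q^{2s+1})$.

*Proof.* For $u\in\mathbb F_q^D$, define
$$y_u=q^D\sum_{\substack{j\in\mathbb Z^D,\ \|j\|_\infty<2q\\ j\equiv u\ (\mathrm{mod}\ q)}}\Big(\prod_{i\in[D]}w_{j_i}\Big)\,x_{\sum_ij_iM^i}.\tag{6}$$
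This sum involves at most $4^D$ samples of $x$. Expanding $x$ in its Fourier basis gives
$$q^{-D}\sum_uy_u\,e(-\langle t,u\rangle/q)=\sum_f\hat x_f\prod_{i\in[D]}\sum_{|j|<2q}w_j\,e\big(j(\theta_i(f)-t_i/q)\big)=(W\hat x)_t.$$
Thus $W\hat x$ is the Fourier transform of $y$ on $\mathbb F_q^D$.

For $a,v\in\mathbb F_q^s$, put
$$u(a,v)=\sum_{l=1}^sv_l\,(1,a_l,\dots,a_l^{D-1}).$$
Then $\langle t,u(a,v)\rangle=\langle h_a(t),v\rangle$, and therefore
$$y_{u(a,v)}=\sum_{b\in\mathbb F_q^s}A_{W\hat x}(a,b)\,e(\langle b,v\rangle/q).\tag{7}$$
For each $a$, we invert this transform one coordinate at a time, in time $O(q^{s+1})$.

Take $S$ to consist of the sample positions in (6), reduced modulo $n$, for all $u=u(a,v)$. Each position costs $O(1)$ operations. Finding $q$ and computing the coefficients $w_j$ takes time $O(q^2\log q)$. ∎

### 6.2 Putting the pieces together

We compute the buckets of $W\hat x$ once, and reuse them in every call of the following procedure.

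> **Algorithm 1: $\mathrm{Estimate}(z)$**
>
> 1. Compute the sparse vector $\widetilde Wz$ and its buckets.
> 2. Subtract these from the stored buckets to obtain the buckets of $Y=W\hat x-\widetilde Wz$.
> 3. Apply Lemma 4.3 to obtain $Y'$.
> 4. For each $t\in\operatorname{supp}(Y')$ of the form $t=\tau(f)$, set $r'_f=Y'_t/W_{t,f}$. Set all other entries of $r'$ to zero, and return $r'$.

*Proof of Theorem 2.3.* We verify (4). Write $Y=Wr+E$, where $r=\hat x-z$ and $E=(W-\widetilde W)z$. By Lemma 6.1,
$$\|E\|_1\le\xi\|z\|_1,\qquad\|Y\|_1\le\|r\|_1+\xi\|z\|_1.$$
For every $f$, the same lemma gives
$$|Y_{\tau(f)}-W_{\tau(f),f}\,r_f|\le\xi\|r\|_1+\xi\|z\|_1.$$
The identity $r'_f=Y'_{\tau(f)}/W_{\tau(f),f}$ holds for all $f$, including those for which both sides vanish. Lemma 4.3 and (5) now yield
$$|r'_f-r_f|\le4^D\Big(\frac1K+\xi\Big)\|r\|_1+2\cdot4^D\xi\|z\|_1\le\frac{\|r\|_1}{32k}+\frac{n^{-c-1}}{32}\|z\|_1.$$
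Lemma 4.4 therefore gives the guarantee (1).

**Number of samples.** We read only the set of Lemma 6.2, which has size $O(q^{2s})=O(k^2)$.

**Running time.** The vector $\widetilde Wz$ has $k^{1+o(1)}$ nonzero entries, each contributing to $q^s=O(k)$ buckets. Steps 1 and 2 thus take time $k^{2+o(1)}$. Step 3 takes time $O(k^{2+C_0/s})$, and Step 4 takes time $O(k\log q)$. All iterates in Lemma 4.4 are $O(k)$-sparse, so thresholding costs $O(k\log k)$ per round. There are $O(\log n)=k^{o(1)}$ rounds, and $C_0/s<\delta$. The total, including the initial computation of the buckets, is $O(k^{2+\delta})$. ∎

### 6.3 Proof of Theorem 2.4

Use the construction above with $\delta=1/2$ and $c=1$. By (6), the average of $y_{u(a,v)}$ over all $a,v$ has the form $\sum_{j\in S}\nu_jx_j$. The weights $\nu_j$ are nonnegative and can be listed in time $O(k^2)$, with repeated positions allowed.

Apply (7) to the signal $x_j=e(fj/n)$ and average over $a$ and $v$. This gives
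$$\sum_j\nu_je(fj/n)=\sum_tW_{t,f}\Pr_a[h_a(t)=0].$$
By (3) and Lemma 6.1, the right-hand side lies between $W_{0,f}$ and $W_{0,f}+(D/q)^s$. For $f=0$ we have $W_{0,0}=1$, so $\nu$ has mass at least $1$. For $f\ne0$ we have $W_{0,f}\le\xi$, because $\tau(0)=0$. After normalization, the incoherence is at most $\xi+(D/q)^s\le1/k$. ∎

## 7 Lower Bounds

A scheme satisfying (1) must output zero on the zero signal. It must therefore output zero on every signal that vanishes at the positions it reads on the zero signal. Both proofs use only this observation, so they also cover adaptive deterministic schemes.

The first bound is the Fourier case of the known quadratic bound [Gan08]. We include it to account for the second term in (1).

**Proposition 7.1.** For $k\le\sqrt n$, a Fourier scheme satisfying (1) reads at least $k^2/4$ samples.

*Proof.* Let $S$ be the set read, and let $m=|S|$. We may assume $m\le n/2$. Let $x$ be the indicator of $[n]\setminus S$. Then $\hat x_0\ge1/2$. Parseval's identity gives $\sum_{f\ne0}|\hat x_f|^2\le m/n$, so $\sum_{f\ne0}|\hat x_f|\le\sqrt m$. The output is zero, and hence
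$$\frac12\le\max\Big\{\frac{\sqrt m}k,\ n^{-c}(1+\sqrt m)\Big\}.$$
The second term is less than $1/2$ for large $n$, which proves the claim. ∎

For Theorem 2.5, set $N=\lfloor n^{1/5}\rfloor$ and $p=\lfloor(\ln n)/100\rfloor$. Let $F$ be the unitary DFT matrix, with columns $\varphi_0,\dots,\varphi_{n-1}$.

**Lemma 7.2.** There are vectors $g_1,\dots,g_N\in\{\pm1/\sqrt n\}^n$ such that:

1. $|\langle g_i,g_l\rangle|\le n^{-2/5}$ for $i\ne l$, and $|\langle g_i,\varphi_f\rangle|\le n^{-2/5}$ for all $i,f$.
2. If $p\le m\le n^{1/10}$ and $\psi\in\mathbb R^n$ has at most $m$ nonzero entries, then
$$\max_i\sqrt n\,|\langle g_i,\psi\rangle|\ge\tfrac14\sqrt{p/m}\,\|\psi\|_1.$$

*Proof.* Choose all signs independently and uniformly. Part 1 holds with probability $1-o(1)$, by Hoeffding's inequality and a union bound.

For part 2, fix $\psi$ supported on a set of size $m$, with $\|\psi\|_1=1$. Split this set into $p$ blocks of size at most $2m/p$. For a block $B$, the symmetric random variable $Z_B=\sqrt n\,\langle g_i,\psi_B\rangle$ satisfies $\mathbb EZ_B^4\le3\|\psi_B\|_2^4$. By the Paley–Zygmund inequality, with probability at least $1/24$,
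$$Z_B\ge\|\psi_B\|_2/\sqrt2\ge\tfrac12\sqrt{p/m}\,\|\psi_B\|_1.$$
The blocks are independent. Hence $\sqrt n\langle g_i,\psi\rangle\ge\frac12\sqrt{p/m}$ with probability at least $24^{-p}\ge n^{-1/20}$. The probability that this fails for every $i$ is at most $\exp(-n^{3/20}/2)$.

On each support, the $\ell_1$ unit sphere has a $1/(4\sqrt m)$-net of size at most $(1+8\sqrt m)^m\le n^m$. Over all supports and all $m$, there are $\exp(O(n^{1/10}\log n))$ net points, so a union bound applies. Passing from the net to the sphere loses at most $1/(4\sqrt m)\le\frac14\sqrt{p/m}$. ∎

*Proof of Theorem 2.5.* Let $V$ be the $n\times N$ matrix with columns $(\varphi_i-g_i)/\sqrt2$ for $1\le i\le N$. By Lemma 7.2, the entries of $V^*V-I$ are $O(n^{-2/5})$. Thus $V^*V$ is invertible, and its inverse differs from $I$ by $O(n^{-1/5})$ in the $\ell_1\to\ell_1$ norm. Define
$$U=\big(I-2V(V^*V)^{-1}V^*\big)F.$$
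This is a reflection times $F$, so it is unitary.

Let $\mathbf e_f\in\mathbb C^N$ be the $f$-th unit vector if $1\le f\le N$, and zero otherwise. Lemma 7.2 shows that $V^*\varphi_f$ is within $O(n^{-1/5})$ of $\mathbf e_f/\sqrt2$ in $\ell_1$ norm. The same then holds for $(V^*V)^{-1}V^*\varphi_f$. The entries of $V$ are $O(n^{-1/2})$. Consequently, up to an entrywise error of $O(n^{-1/5})/\sqrt n$, the column $U_f$ equals $g_f$ for $1\le f\le N$ and equals $\varphi_f$ otherwise. In particular, all entries of $U$ have modulus at most $2/\sqrt n$.

Suppose a scheme reads a set $S$ of coordinates. If $|S|>n^{1/10}$, the bound follows from $k\le n^{1/25}$. Otherwise, enlarge $S$ to have size $m=\max\{|S|,p\}$, and let $u_f$ be the restriction of $\sqrt n\,U_f$ to $S$.

For any $\psi\in\mathbb C^S$, either the real or the imaginary part has $\ell_1$ norm at least $\|\psi\|_1/2$. Since the $g_i$ are real, Lemma 7.2 gives
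$$\max_{1\le i\le N}|\langle u_i,\psi\rangle|\ge\Big(\tfrac18\sqrt{p/m}-O(n^{-1/5})\Big)\|\psi\|_1\ge\tfrac1{16}\sqrt{p/m}\,\|\psi\|_1.$$
Also $|\langle u_0,\psi\rangle|\le2\|\psi\|_1$. By the separation theorem,
$$u_0=\sum_{i=1}^N\lambda_iu_i\qquad\text{with}\qquad\sum_i|\lambda_i|\le32\sqrt{m/p}.$$
Define $\hat x_0=1$, $\hat x_i=-\lambda_i$ for $1\le i\le N$, and $\hat x_f=0$ otherwise. Then $U\hat x$ vanishes on $S$, so the scheme outputs zero. Since $n^{-c}\|\hat x\|_1<1$, guarantee (1) forces
$$k\le\|\hat x_{-k}\|_1\le32\sqrt{m/p}.$$
As $k\ge33$, this implies $m>p$, so $S$ was not enlarged. Hence $|S|\ge k^2p/1024=\Omega(k^2\log n)$. ∎

## 8 Open Problems and Future Direction

The constant in Theorem 2.3 grows at least exponentially with $\log n/\log k$, whereas the overhead in Theorem 2.2 is quadratic. We do not know whether the sample bound of Theorem 2.2 can be attained in time $\operatorname{poly}(k,\log n)$.

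Our change of domain also relies on the group being cyclic. We do not know whether $O(k^2)$ samples suffice at polynomial sparsity for the Fourier transform on every finite abelian group. The groups $\mathbb Z_6^r$ are a natural first case.
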